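# Exact Consistency Conditions for the Trivariate Information Coefficient on Grids with More Cells than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trivariate information coefficient of Liu et al. maximizes a normalized three-way mutual information over cubic grids. Their main theorem states that its characteristic matrix converges in probability when the grids have $O(n^{1-\varepsilon})$ cells. For independent, identically distributed observations and exact maximization, we determine precisely which families of grid shapes give consistency. In particular, suppose that each axis may have up to $L_n\to\infty$ bins. Then (1) the whole matrix is consistent for every distribution if and only if $L_n\le n^{1/3+o(1)}$; (2) the coefficient is consistent for every distribution if and only if $L_n\le n^{1/2+o(1)}$; (3) the whole matrix is consistent for every distribution with a density if and only if $L_n\le n^{2/3+o(1)}$. The last case allows $n^2$ cells for $n$ observations. Whenever these conditions hold, the convergence is almost sure.

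**Keywords:** trivariate information coefficient; interaction information; maximal information coefficient (MIC); characteristic matrix; strong consistency

## 1. Introduction

Grid-based measures of dependence search for the partition that best reveals a relationship. Coarse grids miss structure, while very fine grids fit noise. The choice is especially restrictive for three variables, because the number of cells is a product of three resolutions.

Liu et al. [1] introduced the quadratic optimized trivariate information coefficient (QOTIC). Their Theorem 1 states that suitable uniformly continuous functions of the sample characteristic matrix converge in probability, provided that the number of cells is at most $B(n)$, where $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$. The underlying idea is to estimate the distribution on the cells accurately. That idea cannot work once there are more cells than observations.

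This paper shows that the statistic often remains consistent far beyond that point. Three-way mutual information is an alternating sum of seven entropies. On fine grids several of them are badly estimated, but over a wide range their combined error cannot inflate the sum.

Let $k\le l\le m$ be the numbers of bins on the three axes, and write $\bar t=\min(t,n)$. For bounded $k$, the exact condition is $m=o(n)$ in all three problems below. Table 1 gives the exact conditions for $k\to\infty$. A law is *pairwise regular* if each bivariate marginal is absolutely continuous with respect to the product of its own marginals. Every law with a density has this property.

**Table 1.** Exact conditions for consistency when $k\to\infty$.

| Quantity estimated | Laws | Condition | Largest side of a cube |
|---|---|---|---|
| Whole matrix | All | $klm\le n\,k^{o(1)}$ | $n^{1/3+o(1)}$ |
| Coefficient | All | $\bar k\bar m\le n\,k^{o(1)}$ | $n^{1/2+o(1)}$ |
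| Whole matrix or coefficient | Pairwise regular | $\bar k\bar l\bar m\le n^2k^{o(1)}$ | $n^{2/3+o(1)}$ |

The paper makes three contributions: (1) almost sure consistency under these conditions, which admit many more cells than observations; (2) counterexamples showing that each condition is necessary; (3) the limit of the original statistic when $B(n)$ lies between $n$ and $n^2$ in order, for pairwise regular laws with continuous marginals. Section 2 reviews earlier work. Section 3 states and proves the main theorem. Section 4 compares particular grid budgets, and Section 5 concludes.

## 2. Related Works

MIC was introduced by Reshef et al. [2]. Its population value $\mathrm{MIC}_*$ and a consistency theorem for $B(n)=O(n^{1-\varepsilon})$ appeared in [3]. Lazarsfeld and Johnson [4] found that a cell probability had been dropped from a Chernoff exponent in that proof, and they recovered the bivariate theorem for $B(n)=O(n^\alpha)$ with $\alpha<1/2$. Equation (19) of [1] has the same omission, so we do not rely on the lemmas of [1]. Other multivariate extensions of MIC include [5,6].

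A second line of work concerns histogram estimators. Paninski [7] analyzed the bias of plug-in entropy and its inconsistency when cells are comparable in number to observations. Lugosi and Nobel [8] and Silva and Narayanan [9] obtained consistency on data-dependent partitions by controlling their combinatorial complexity. To our knowledge, no earlier result gives consistency of the trivariate statistic with more cells than observations.

We borrow several tools. Rounding to a master grid and the monotonicity of the maximal information come from [3]. The continuity of conditional entropy is classical; see [10,11] for sharp forms. We also use the method of types [12], the distributional transform [13], and the permutation model for contingency tables, familiar from chance corrections of mutual information [14]. The main new steps are the cancellation estimate in Lemma 5 and the counterexample in Lemma 7.

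## 3. Proposed Method

### 3.1. Trivariate Mutual Information

Logarithms are natural, and $\log^+t=\max(\log t,0)$. For finitely valued variables, put

$$I(X;Y;Z)=H(X)+H(Y)+H(Z)-H(X,Y)-H(X,Z)-H(Y,Z)+H(X,Y,Z). \tag{1}$$

This quantity is symmetric, and it satisfies

$$I(X;Y;Z)=H(X)-H(X|Y)-H(X|Z)+H(X|Y,Z)=I(X;Y)+I(X;Z)-I(X;(Y,Z)), \tag{2}$$

$$I(X;Y;Z)=I(X;Y)-I(X;Y|Z)\le I(X;Y). \tag{3}$$

### 3.2. Trivariate Characteristic Matrix

Let $P$ be a law on $\mathbb R^3$. Let $P_n$ be the empirical law of the first $n$ terms of an i.i.d. sequence from $P$.

A *shape* is a triple $s=(s_1,s_2,s_3)$ of integers at least 2. Its sides in increasing order are always denoted by $k\le l\le m$. A grid $G$ of shape $s$ divides axis $i$ into $s_i$ intervals, called bins. As in [3], bins may be empty. For a given shape, we name the coordinates so that the bin labels $X_G,Y_G,Z_G$ have $k,l,m$ possible values.

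**Definition 1.** *Characteristic matrix.* Let $I_G(P)=I(X_G;Y_G;Z_G)$ under $P$, and set

$$I^*(P,s)=\sup_{G\text{ of shape }s}I_G(P),\qquad M(P)_s=\frac{I^*(P,s)}{\log k},\qquad Q_*(P)=\sup_sM(P)_s .$$

Since bins may be empty, $I^*$ is nonnegative and nondecreasing in each side. By (3), $M(P)_s\le1$ and $I^*(P_n,s)\le\log n$.

Hats denote quantities computed under $P_n$, and $\hat E$ is the average over the sample points. For a sample point, $\hat p_x$, $\hat p_{xy}$ and $\hat p_{xyz}$ denote the empirical probabilities of its own label, label pair and label triple. The other subscripts are read in the same way.

### 3.3. Choosing the Grid Shapes

**Definition 2.** *Schedule.* A schedule is a sequence of finite sets $\mathcal S_n$ of shapes such that every shape belongs to $\mathcal S_n$ for all large $n$. Put

$$Q_n=\max_{s\in\mathcal S_n}M(P_n)_s,\qquad \Delta_n=\max_{s\in\mathcal S_n}|M(P_n)_s-M(P)_s|.$$

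Let $m^\infty$ be the space of bounded arrays indexed by shapes, with the supremum norm. The map $r_n:m^\infty\to m^\infty$ replaces the entries outside $\mathcal S_n$ by zero.

The schedule of [1] is $\mathcal S_n=\{klm\le B(n)\}$, for which $Q_n$ is their coefficient.

**Definition 3.** *Thin and thick sequences.* A sequence is a choice of one shape for each $n$ in an infinite set of integers. It lies in the schedule if each chosen shape belongs to $\mathcal S_n$. It is *thin* if $k$ is bounded, and *thick* if $k\to\infty$.

Every sequence has a thin or a thick subsequence. With $\Lambda=\log^+(\bar k\bar l\bar m/n^2)$, we consider four conditions on the sequences that lie in a schedule.

- **(C0)** Along every thin sequence, $m=o(n)$.
- **(C1)** Along every thick sequence, $\log^+(klm/n)=o(\log k)$.
- **(C2)** Along every thick sequence, $\log^+(\bar k\bar m/n)=o(\log k)$.
- **(C3)** Along every thick sequence, $\Lambda=o(\log k)$.

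### 3.4. Mathematical Analysis

**Theorem 1.** *For any schedule, the following statements hold.*

*(a) $\Delta_n\to0$ for every $P$ if and only if (C0) and (C1) hold.*

*(b) $Q_n\to Q_*(P)$ for every $P$ if and only if (C0) and (C2) hold.*

*(c) $\Delta_n\to0$ for every pairwise regular $P$ if and only if (C0) and (C3) hold. The same conditions are necessary and sufficient for $Q_n\to Q_*(P)$ on this class.*

*When the conditions hold, convergence is almost sure. When they fail, convergence in probability fails for some $P$, which in (c) can be chosen with a bounded density.*

*Moreover, let $f:m^\infty\to\mathbb R$ be uniformly continuous, with $f\circ r_n\to f$ pointwise. In the consistent cases of (a) and (c),*

$$f(r_nM(P_n))\longrightarrow f(M(P))\quad\text{almost surely}. \tag{4}$$

The proof has three parts. Lemmas 1–3 treat arbitrary laws, using the fact that the error in $H(X_G|Y_G,Z_G)$ is essentially one-sided. Lemmas 4–6 treat pairwise regular laws by a cancellation that takes place at each sample point. Lemma 7 gives the hardest counterexample.

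Below, $o(\log k)$ means $\epsilon_n\log k$ with $\epsilon_n\to0$. In statements of the form "almost surely, along every sequence", the null set does not depend on the sequence.

We will use the following *reduction to uniform marginals*. For a coordinate $X$ with distribution function $F$, put $U=F(X-)+V(F(X)-F(X-))$, where $V$ is an independent uniform variable. Then $U$ is uniform and $X=F^{-1}(U)$ almost surely [13]. Do this on each axis with independent variables $V$. Since $F^{-1}$ is monotone, every grid pulls back to a grid of the same shape with the same labels. Bounds valid for all grids therefore transfer back to $P$. If $P$ is pairwise regular, the transformed pairs have Lebesgue densities, because absolute continuity is preserved by adjoining independent variables and taking images.

**Lemma 1.** *Let $h$ be the binary entropy, and let $\omega(\epsilon)=\epsilon+h(\min(\epsilon,1/2))/\log2$. Suppose that $X$ has $k\ge2$ possible values and $W$ is finitely valued. Changing the law of $(X,W)$ by at most $\epsilon$ in total variation changes $H(X|W)$ by at most $\omega(\epsilon)\log k$. Hence such a change in the law of the three labels changes $I_G$ by at most $4\omega(\epsilon)\log k$.*

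**Proof.** If the distance is $t$, write the two laws as $(1-t)\rho+tp'$ and $(1-t)\rho+tq'$. For the mixture indicator $J$,

$$H(X|W,J)\le H(X|W)\le H(X|W,J)+h(t).$$

The two values of $H(X|W,J)$ differ by at most $t\log k$. This proves the first claim, and (2) gives the second. □

Put $g(t)=\log(1+t)+t\log(1+1/t)$. This function is increasing, tends to zero as $t\downarrow0$, and satisfies $g(t)\le\log^+t+2$.

**Lemma 2.** *For every $P$, almost surely, the following hold along every sequence with $m=o(n)$, uniformly over grids of the given shape:*

$$\hat I(X_G;Y_G)\le I(X_G;Y_G)+g(kl/n)+o(\log k),\qquad \hat I(X_G;Z_G)\le I(X_G;Z_G)+g(km/n)+o(\log k), \tag{5}$$

$$-2g(klm/n)-o(\log k)\le I_G(P_n)-I_G(P)\le2g(km/n)+o(\log k). \tag{6}$$

*Also, $P_n(E)-P(E)\to0$ uniformly over unions $E$ of bins on a single axis.*

**Proof.** Let $W$ be a constant, $Y_G$, $Z_G$ or $(Y_G,Z_G)$, and let $w=1,l,m$ or $lm$, respectively. By (2), both (5) and (6) follow from

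$$-g(kw/n)-o(\log k)\le\hat H(X_G|W)-H(X_G|W)\le o(\log k). \tag{7}$$

Assume uniform marginals. Fix an integer $R\ge2$ and put $\epsilon=1/R$. Divide the unit interval on axis $i$ into $Rs_i$ equal *master intervals*. A *master grid* is a grid of shape $s$ whose bins are unions of these. Up to relabeling, there are at most $2^{3Rm}$ master grids.

Fix a master grid and a choice of $W$. Let $p(\cdot|W)$ be the conditional law of $X_G$, and put

$$\ell=-\log\big((1-\epsilon)p(X_G|W)+\epsilon/k\big),\qquad \beta=-\log(1-\epsilon).$$

Then $0\le\ell\le(1+\log_2R)\log k$ and $\ell\le-\log p(X_G|W)+\beta$. Let $K$ be the relative entropy of the empirical law of $(X_G,W)$ with respect to its true law. Consider the inequalities

$$|\hat E\ell-E\ell|\le\epsilon\log k,\qquad K\le g(kw/n)+\epsilon,\qquad |P_n(F)-P(F)|\le\epsilon, \tag{8}$$

where $F$ is a union of master intervals on one axis.

Each inequality fails with probability at most $2e^{-cn}$, where $c>0$ depends only on $R$. For the first and third, this is Hoeffding's inequality. For the second, each empirical law with relative entropy $t$ has probability at most $e^{-nt}$ [12, Chapter 11], and the number of empirical laws is at most $\binom{n+kw}{n}\le e^{ng(kw/n)}$.

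Choose $\delta\in(0,1)$ with $3R\delta\log2\le c/2$. There are at most $n^3$ shapes with $m\le\delta n$. By a union bound and the Borel–Cantelli lemma, almost surely (8) holds for all large $n$, simultaneously for these shapes, their master grids, and all $W$ and $F$.

Gibbs' inequality gives $\hat H(X_G|W)\le\hat E\ell$ and $H(X_G|W)\le E\ell\le H(X_G|W)+\beta$. The chain rule for relative entropy gives

$$\hat H(X_G|W)\ge\hat E[-\log p(X_G|W)]-K\ge\hat E\ell-\beta-K.$$

Thus (7) holds for master grids with error $\epsilon\log k+\beta+\epsilon$ in place of $o(\log k)$.

For an arbitrary grid, assign each master interval to the bin containing its left endpoint. On axis $i$, labels change on fewer than $s_i$ master intervals. Their union has probability at most $\epsilon$ and empirical probability at most $2\epsilon$. By Lemma 1, the additional error in (7) is at most $(\omega(3\epsilon)+\omega(6\epsilon))\log k$. The same rounding gives $|P_n(E)-P(E)|\le4\epsilon$. Letting $R\to\infty$ completes the proof. □

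In particular, $M(P_n)_s\to M(P)_s$ almost surely for every fixed shape.

**Lemma 3.** *For every $P$, almost surely, $M(P_n)_s-M(P)_s\to0$ along every thin sequence with $m=o(n)$.*

**Proof.** Since $km/n\to0$, the upper bound follows from (6). For the lower bound, it suffices to treat subsequences on which each side is constant or tends to infinity. Let $s^{(L)}$ be the fixed shape obtained by replacing the diverging sides by $L$. Monotonicity and convergence at fixed shapes give

$$\liminf I^*(P_n,s)\ge\sup_LI^*(P,s^{(L)})\ge\limsup I^*(P,s).$$

Divide by $\log k$, which is eventually constant. □

The next two lemmas place no restriction on the number of bins.

**Lemma 4.** *Consider $n$ i.i.d. points from a density on $[0,1]^2$ bounded by $A$. With probability at least $1-e^{-n}$, every two-dimensional grid satisfies*

$$\hat E\log\hat p_{xy}\le\hat E\log\max(1/n,\hat p_x\hat p_y)+\log A+7. \tag{9}$$

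**Proof.** After empty bins are discarded, a grid is described by its positive row counts $(a_i)$ and column counts $(b_j)$. There are at most $4^n$ such pairs of compositions of $n$. Fix one, and let $N=(N_{ij})$ be the resulting table. Put

$$\mu_{ij}=\frac{a_ib_j}{n},\qquad \Psi=\sum_{i,j}N_{ij}\log\frac{N_{ij}}{\max(1,\mu_{ij})}.$$

Then $\sum\mu_{ij}=n$, and (9) says that $\Psi\le(\log A+7)n$.

First suppose that the density is uniform. The permutation linking the two rank orders is then uniform, so

$$\Pr(N)=\frac{\prod_ia_i!\prod_jb_j!}{n!\prod_{i,j}N_{ij}!}\le e^n\prod_{i,j}\frac{\mu_{ij}^{N_{ij}}}{N_{ij}!}.$$

Here we used $t!\le t^t$ and $n!\ge(n/e)^n$. Put $\nu_{ij}=\min(1,\mu_{ij})$. Since $t^t/t!\le e^t$ and $\sum N_{ij}=n$,

$$\Pr(N)e^\Psi\le e^{2n}\prod_{i,j}\nu_{ij}^{N_{ij}}=(2e^2)^n\prod_{i,j}(\nu_{ij}/2)^{N_{ij}}.$$

Sum the last expression over all arrays of nonnegative integers. As $(1-\nu/2)^{-1}\le1+\nu$ on $[0,1]$, we get

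$$Ee^\Psi\le(2e^2)^n\prod_{i,j}(1+\mu_{ij})\le(2e^3)^n.$$

For a density bounded by $A$, the probability of any event is at most $A^n$ times its probability in the uniform case. By Markov's inequality and a union bound, (9) fails with probability at most $(8e^3A)^n(Ae^7)^{-n}\le e^{-n}$. □

**Lemma 5.** *Let $P$ be a law on $[0,1]^3$ whose three bivariate marginals have densities bounded by $A$. With probability at least $1-3e^{-n}$, every shape satisfies*

$$\Lambda-3\log2\le I^*(P_n,s)\le\Lambda+3\log A+25. \tag{10}$$

*The lower bound holds for every sample without ties in any coordinate.*

**Proof.** For the lower bound, use $\bar k$, $\bar l$ and $\bar m$ bins with nearly equal counts. Then $\hat p_x\le\lceil n/\bar k\rceil/n\le2/\bar k$, so $\hat H(X_G)\ge\log(\bar k/2)$, and likewise on the other axes. In (1), use $\hat H(X_G,Y_G,Z_G)\ge\hat H(Y_G,Z_G)$ and bound the other two pair entropies by $\log n$. This gives $I_G(P_n)\ge\log(\bar k\bar l\bar m/n^2)-3\log2$. Recall also that $I^*\ge0$.

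For the upper bound, assume (9) for all three pairs and fix any grid. Put $L=\log n$. At each sample point, put

$$a=-\log\hat p_x,\qquad b=-\log\hat p_y,\qquad c=-\log\hat p_z.$$

These numbers lie in $[0,L]$. At most $n$ cells are occupied, so Jensen's inequality gives

$$\hat E\log\frac{\max(1/n,\hat p_x\hat p_y\hat p_z)}{\hat p_{xyz}}\le\log\sum_{\text{occupied cells}}\Big(\frac1n+\hat p_x\hat p_y\hat p_z\Big)\le\log2.$$

Substituting this and (9) into (1) yields $I_G(P_n)\le\hat E\phi+3\log A+21+\log2$, where

$$\phi=a+b+c-\min(L,a+b)-\min(L,a+c)-\min(L,b+c)+\min(L,a+b+c).$$

By symmetry, four cases cover all possibilities.

- If no pair sum exceeds $L$, then $\phi=\min(L,a+b+c)-(a+b+c)\le0$.
- If only $b+c$ exceeds $L$, then $\phi=-a\le0$.
- If only $a+c$ and $b+c$ exceed $L$, then $\phi=c-L\le0$.
- If all three exceed $L$, then $\phi=a+b+c-2L$.

Consequently,

$$\phi\le(a+b+c-2L)^+\le\Lambda+(a-\log\bar k)^++(b-\log\bar l)^++(c-\log\bar m)^+.$$

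Now $\hat Ee^a$ is the number of occupied bins on the first axis, so $\hat E(a-\log\bar k)^+\le\hat Ee^a/\bar k\le1$. The other two terms are bounded in the same way. Thus $\hat E\phi\le\Lambda+3$, which proves (10). □

**Lemma 6.** *Let $P$ be pairwise regular. Almost surely, along every thick sequence,*

$$M(P)_s\to0,\qquad M(P_n)_s\le\frac{\Lambda}{\log k}+o(1).$$

**Proof.** Reduce to uniform marginals, and fix $\epsilon\in(0,1/2)$. Choose $A$ so that the set $E$ on which all three pair densities are at most $A$ has probability at least $1-\epsilon$. The conditioned law $P'=P(\cdot\,|E)$ has pair densities at most $2A$.

Under $P'$, the information $I(X_G;Y_G)$ is at most the relative entropy of the label pair with respect to the product of the bin lengths. It is therefore at most $\log(2A)$. By (3) and Lemma 1,

$$M(P)_s\le\frac{\log(2A)}{\log k}+4\omega(\epsilon).$$

Next, replace every observation outside $E$ by an independent draw from $P'$. The result is an i.i.d. sequence from $P'$. Almost surely, at most $2\epsilon n$ of the first $n$ observations are replaced, for all large $n$. Lemmas 1 and 5 and the Borel–Cantelli lemma show that eventually, for all shapes,

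$$M(P_n)_s\le\frac{\Lambda+3\log(2A)+25}{\log k}+4\omega(2\epsilon).$$

Let $k\to\infty$, and then let $\epsilon\to0$ through a countable set. □

**Lemma 7.** *Suppose that a thick sequence satisfies $k\le n$, $m=o(n)$, $\log^+(km/n)=o(\log k)$ and $klm\ge nk^\delta$, where $\delta\in(0,1]$ is fixed. Then there are a law $P$ and a subsequence along which*

$$\Pr\big(M(P)_s-M(P_n)_s\ge\delta/200\big)\to1.$$

**Proof.** We hide a common signal in the binary digits of the coordinates. Coarse bins will not detect it, and fine bins will overfit the three-way term.

*Step 1: construction.* Pass to a subsequence with a fixed order of the sides, and name the axes so that $s=(k,l,m)$. Put $\gamma=\delta/10$. For the $j$th shape, let $t_{j,i}=\lfloor\log_2s_i\rfloor$ and $d_j=\lfloor\gamma t_{j,1}\rfloor$. By thinning the sequence, arrange that

$$d_j\ge1,\qquad d_1+\dots+d_{j-1}\le d_j/j,\qquad t_{j+1,1}-d_{j+1}\ge t_{j,3}+j.$$

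Let $\xi_j$ be independent strings of $d_j$ fair bits. In coordinate $i$, place $\xi_j$ in binary positions $t_{j,i}-d_j+1,\dots,t_{j,i}$. These blocks are disjoint. Fill all other positions with independent fair bits. This defines a law $P$ with uniform marginals.

Consider stage $j$, and put

$$b=d_j\log2=(\gamma+o(1))\log k,\qquad b'=(d_1+\dots+d_{j-1})\log2=o(b),\qquad \rho_i=2^{d_j-t_{j,i}}\le\frac{2k^\gamma}{s_i}.$$

On the dyadic grid with $2^{t_{j,i}}$ bins on axis $i$, each label consists of $\xi_1,\dots,\xi_j$ and independent private bits. Hence $I^*(P,s)\ge b+b'\ge b$. It suffices to show that $I^*(P_n,s)\le0.9b$ with probability tending to one.

*Step 2: only short bins carry the signal.* Call a bin on axis $i$ *short* if its length within $[0,1]$ is less than $\rho_i$. Let $\theta_i$ be the total length of the short bins. We claim that, uniformly in $G$,

$$I(X_G;Y_G)\le\min(\theta_1,\theta_2)b+o(b),\qquad I(X_G;Z_G)\le\min(\theta_1,\theta_3)b+o(b). \tag{11}$$

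Replace all digits after position $t_{j,3}+j$ by fresh independent bits. Each label changes with probability at most $m2^{-t_{j,3}-j}\le2^{1-j}$. By Lemma 1, the informations in (11) change by $o(b)$.

After this replacement, the coordinates are conditionally independent given $\xi_1,\dots,\xi_j$. By data processing, it suffices to bound the information between these strings and the label $V$ on each axis $i$. That information is at most $I(V;\xi_j)+b'$.

Given $\xi_j$, coordinate $i$ has a density that is bounded by $e^b$ and has period $\rho_i$. A bin of length $u$ therefore has conditional probability at most $e^bu$. If the bin is not short, this probability is also at most $u+2\rho_i\le3u$. Thus $I(V;\xi_j)\le\theta_ib+\log3$, and (11) follows.

*Step 3: most observations have few neighbors.* For a sample point $(x,y,z)$, let $N$ count the observations with $|X-x|\le\rho_1$. Let $N'$ count those with $|Y-y|\le\rho_2$ and $|Z-z|\le\rho_3$. Both counts include the point itself.

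A dyadic $\rho_2\times\rho_3$ rectangle has probability at most $e^{b'}\rho_2\rho_3$, since the digits that specify it share only $\xi_1,\dots,\xi_{j-1}$. Also, $n\rho_1\ge n/k\ge1$. Hence

$$EN\le3n\rho_1,\qquad EN'\le1+9ne^{b'}\rho_2\rho_3.$$

Call the point *sparse* if each count is at most $\log k$ times the corresponding bound. The expected fraction of points that are not sparse is at most $2/\log k$. Thus, with probability tending to one, at least 99% of the points are sparse. Every sparse point satisfies

$$\frac{NN'}{n}\le k^{o(1)}(\rho_1+n\rho_1\rho_2\rho_3)\le k^{o(1)}\big(k^{\gamma-1}+k^{3\gamma-\delta}\big)\le e^{-(7-o(1))b}. \tag{12}$$

*Step 4: the contradiction.* Work on this event and on the event of Lemma 2. Suppose that some grid has $I_G(P_n)\ge0.9b$. Since $g(km/n)=o(b)$, (3), (5) and (11) give $\theta_i\ge0.9-o(1)$ for all three axes. By the last assertion of Lemma 2, a fraction at least $0.7-o(1)$ of the sample lies in three short bins. For large $j$, at least half of the sample points therefore lie in three short bins and are sparse.

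At such a point, $\hat p_x\le N/n$, $\hat p_{yz}\le N'/n$ and $\hat p_{xyz}\ge1/n$. By (12),

$$\iota:=\log\frac{\hat p_{xyz}}{\hat p_x\hat p_{yz}}\ge(7-o(1))b.$$

Over the whole sample, the negative part of $\iota$ has average at most $\hat Ee^{-\iota}\le1$. Therefore

$$\hat I(X_G;(Y_G,Z_G))=\hat E\iota\ge(3.5-o(1))b.$$

On the other hand, (5) and (11) give $\hat I(X_G;Y_G)+\hat I(X_G;Z_G)\le(2+o(1))b$. By (2), $I_G(P_n)<0$ for large $j$, a contradiction. □

**Proof of Theorem 1.** We begin with two observations. First, $\max_{s\in\mathcal S_n}M(P)_s\to Q_*(P)$, so $\Delta_n\to0$ implies $Q_n\to Q_*(P)$. Second, under (C2), every thick sequence in the schedule has a subsequence of one of the following two types.

- *Type I:* $k>n$. Then (C2) gives $\log n=o(\log k)$, so $M(P_n)_s\le\log n/\log k\to0$.
- *Type II:* $k\le n$. Then $\bar m\le nk^{-1+o(1)}$. Hence $m=o(n)$ and $\log^+(km/n)=o(\log k)$.

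*Sufficiency.* Work on the almost sure events of the lemmas. If $\Delta_n\not\to0$, the error stays above a positive constant along a thin or thick sequence in the schedule. The thin case contradicts (C0) and Lemma 3. In the thick case of (a), (C1) gives $m=o(n)$ and $g(klm/n)=o(\log k)$, so (6) yields a contradiction. In the thick case of (c), both $M(P)_s$ and $M(P_n)_s$ tend to zero by (C3) and Lemma 6, again a contradiction.

For (b), convergence at fixed shapes gives $\liminf Q_n\ge Q_*(P)$. Suppose that $M(P_n)_s\ge Q_*(P)+c$ along a sequence in the schedule, with $c>0$. A thin subsequence is excluded by Lemma 3. A subsequence of Type I is excluded because its entries tend to zero. A subsequence of Type II is excluded by the upper bound in (6).

Finally, $\|r_nM(P_n)-r_nM(P)\|_\infty=\Delta_n$. Uniform continuity of $f$ and the convergence $f(r_nM(P))\to f(M(P))$ now give (4).

*Necessity.* In each case, pass to a violating sequence on which the order of the sides is fixed. In the first three examples, $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. By (3) and symmetry, $M(P)=0$ in these examples. It is therefore enough to bound $M(P_n)_s$ away from zero.

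If (C0) fails, there is a thin sequence with $m\ge\delta n$ for some $\delta\in(0,1]$. Take $(X,Y)$ uniform on $[0,\frac12)^2\cup[\frac12,1)^2$, so that $P$ has a bounded density. Cut the first two axes at $\frac12$, which makes $X_G=Y_G$ a fair bit. Give each of the $t=\min(m-1,n)$ smallest $Z$-values its own bin. Then, almost surely,

$$I_G(P_n)=\hat H(X_G)-\hat H(X_G|Z_G)\ge\hat H(X_G)-(1-t/n)\log2\ge\delta\log2-o(1).$$

Since $k$ is bounded, (C0) is necessary in all three parts.

If (C3) fails, take the uniform law on the cube. The lower bound in (10) keeps $M(P_n)_s$ away from zero along a thick sequence on which $\Lambda/\log k$ is bounded away from zero.

If (C2) fails, take $X=Y$ uniform. Use the same $\bar k$ bins on the first two axes and $\bar m$ bins on the third, with nearly equal counts on each axis. Then

$$I_G(P_n)=\hat I(X_G;Z_G)\ge\log(\bar k\bar m/n)-2\log2,$$

which is at least a positive multiple of $\log k$ along a thick sequence.

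It remains to show that (C1) is necessary in (a). By the first observation and the last example, we may assume (C2). If (C1) fails, some thick sequence has $klm\ge nk^\delta$ with $\delta\in(0,1]$. If it has a subsequence of Type I, take $X=Y=Z$ uniform. Then $M(P)_s=1$, while $M(P_n)_s\to0$. Otherwise it has a subsequence of Type II, and Lemma 7 applies. □

## 4. Comparisons with Other Grid Budgets

### 4.1. Budgets That Restrict Each Axis

**Corollary 1.** *Let $\mathcal S_n=\{m\le L_n\}$ with $L_n\to\infty$. The consistency statements in parts (a), (b) and (c) of Theorem 1 hold if and only if, respectively,*

$$L_n\le n^{1/3+o(1)},\qquad L_n\le n^{1/2+o(1)},\qquad L_n\le n^{2/3+o(1)}.$$

**Proof.** Let $\alpha$ be the relevant exponent. If $L_n\ge n^{\alpha+c}$ infinitely often, with $c>0$ and $\alpha+c<1$, then cubes of side $\lfloor n^{\alpha+c}\rfloor$ violate the relevant condition.

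Conversely, the bound on $L_n$ implies (C0). The ratios in (C1), (C2) and (C3) are at most $kL_n^2/n$, $kL_n/n$ and $kL_n^2/n^2$. For $k\le n^{1/6}$, the relevant ratio is eventually below one. For $k>n^{1/6}$, it is at most $n^{o(1)}=k^{o(1)}$, since $k\le L_n$. □

Theorem 1 also covers larger, noncubic schedules. Let $L_n\to\infty$ with $L_n=o(n)$, and let $K\ge2$ be fixed.

- For pairwise regular laws, (4) holds with $\mathcal S_n=\{klm\le n^2,\ m\le L_n\}$.
- For all laws, $Q_n$ is strongly consistent with $\mathcal S_n=\{km\le L_n\}$.
- For all laws, (4) holds with $\mathcal S_n=\{klm\le L_n\}\cup\{k\le K,\ m\le L_n\}$.

Take $L_n=n/\log n$. Each of these schedules then eventually contains any budget allowed in [1]. Each also contains shapes with a number of cells of order at least $n^2/\log^2n$.

### 4.2. Budgets That Restrict Only the Number of Cells

A budget on $klm$ alone admits the shape $(2,2,\lfloor B(n)/4\rfloor)$, which overfits much earlier than a cube. We can identify what the statistic measures when this happens. Recall from [3] that $\mathrm{MIC}_*(X,Y)$ is the supremum, over all two-dimensional grids, of $I(X_G;Y_G)$ divided by the logarithm of the smaller side.

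**Corollary 2.** *Let $\mathcal S_n=\{klm\le B(n)\}$ with $B(n)\to\infty$.*

*(i) The coefficient is consistent for every law if and only if $B(n)=o(n)$. In that case, (4) also holds.*

*(ii) Suppose that $B(n)/n\to\infty$ and $B(n)=o(n^2)$. If $P$ is pairwise regular with continuous marginals, then almost surely*

$$Q_n\to\Pi:=\max\{\mathrm{MIC}_*(X,Y),\ \mathrm{MIC}_*(X,Z),\ \mathrm{MIC}_*(Y,Z)\}.$$

*(iii) If $B(n)\ge2n^2$ and the marginals are continuous, then $Q_n\to1$ almost surely.*

**Proof.** For (i), (C0) is equivalent to $B(n)=o(n)$, and this implies (C1) and (C2).

For (ii), fix a grid on any two axes. For large $n$, the budget permits a separate bin for every observation on the third axis. By (3), $I_G(P_n)$ then equals the empirical mutual information of the chosen pair. The law of large numbers gives $\liminf Q_n\ge\Pi$.

For the upper bound, the entries tend to zero along thick sequences, by Lemma 6 with $\Lambda=0$. Along thin sequences, $l\le\sqrt{B(n)}=o(n)$. Applying (5) to the shape $(k,l,l)$, we obtain

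$$I_G(P_n)\le\hat I(X_G;Y_G)\le I(X_G;Y_G)+o(1)\le\Pi\log k+o(1).$$

For (iii), split one axis at the sample median and separate all observations on the other two axes. By (2), $I_G(P_n)=\hat H(X_G)\to\log2$. □

The limit in (ii) can be as far as possible from the intended one. The law used to prove the necessity of (C0) has $Q_*(P)=0$ and $\Pi=1$.

## 5. Conclusions and Future Works

For i.i.d. data, Theorem 1 replaces the sufficient budget $O(n^{1-\varepsilon})$ of [1] by necessary and sufficient conditions on grid shapes, and it strengthens the convergence to almost sure convergence. On cubic grids, three different limits appear: about $n$ cells for the whole matrix under arbitrary laws, $n^{3/2}$ cells for the coefficient under arbitrary laws, and $n^2$ cells under pairwise regularity.

Like the theorem in [1], these results concern the exact maximum over grids. Our upper bounds hold for every grid, so they also control overestimation by the quadratic optimization algorithm of [1]. We do not prove that this algorithm approaches the maximum. The limits of $Q_n$ in the critical ranges $B(n)\asymp n$ and $B(n)\asymp n^2$ are not fully determined here, and the corresponding thresholds for more than three variables remain to be found.
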